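# On the worst convex bodies for the singular values of matrices with independent rows

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_N$ be independent and uniformly distributed in an isotropic convex body in $\mathbb R^n$. For $n\to\infty$, $N\ge n$, $n/N\to y$ and fixed $x>y+2\sqrt y$, we determine, up to a factor $1+o(1)$, the logarithm of the largest possible probability that $N^{-1}\sum X_i\otimes X_i$ deviates from the identity by at least $x$. This rate is attained by the cross-polytope among symmetric bodies, and by the simplex among all bodies.

*Keywords:* convex bodies; large deviations; log-concave random vectors; singular values

## 1. Introduction

This article finds the limit to which the probability estimate of Mendelson and Pajor (2006) for convex bodies can be improved, when the accuracy is fixed and the dimension grows.

A random vector $X$ in $\mathbb R^n$ is *isotropic* if $\mathbb EX=0$ and $\mathbb E(X\otimes X)=Id$. A convex body is isotropic if a uniform point in it is. Let $\Gamma$ be the matrix whose rows are $N\ge n$ independent copies of $X$, let $s_1(\Gamma)\ge\dots\ge s_n(\Gamma)$ be its singular values, and put $\Sigma_N=N^{-1}\Gamma^*\Gamma$. We study
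$$\pi_\kappa(n,N,x)=\sup_K\Pr(\|\Sigma_N-Id\|\ge x),$$
where $X$ is uniform in $K$. For $\kappa=2$ the supremum is over the symmetric isotropic convex bodies in $\mathbb R^n$, and for $\kappa=1$ it is over all isotropic ones. Corollary 3.1 of Mendelson and Pajor (2006) gives the following bound.

**Theorem 1.1.** *If $N\ge Cn\log^2n$, then for every $x>0$,*
$$\pi_2(n,N,x)\le2\exp\left(-cx^{1/2}\Big(\frac N{n\log n\log N}\Big)^{1/4}\right).$$

They deduced that about $n^5\log^2n$ rows make the failure probability $e^{-cn}$, and they expected this to be improvable. The right order of the typical deviation was later found by Adamczak *et al.* (2010, 2011).

**Theorem 1.2.** *If $X$ is isotropic with a log-concave density and $N\ge n$, then $\|\Sigma_N-Id\|\le C\sqrt{n/N}$ with probability at least $1-2e^{-c\sqrt n}$.*

By appending independent Gaussian coordinates to $X$, one deduces that $\pi_\kappa\le2e^{-cx\sqrt N}$ when $x\le1$ and $N\ge Cn/x^2$. Thus $O(n^2)$ rows are enough. These bounds give neither the exact exponent nor the bodies responsible for it, and for $N\gg n^2$ they do not give its order.

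To describe the answer, set $\varphi(u)=-\log(1-u)$ and
$$J(s)=\inf\Big\{\sum_{i=1}^k\varphi(u_i):\ k\ge1,\ 0\le u_i<1,\ \sum_{i=1}^ku_i^2=s\Big\}.$$
The convex function $\varphi(u)/u^2$ attains its minimum $c_*\approx2.455$ on $(0,1)$ at $u_*\approx0.715$. Below, $\sim$ means that the ratio tends to 1.

**Theorem 1.3.** *Let $n\to\infty$, $N\ge n$ and $n/N\to y\in[0,1]$. Fix $x>y+2\sqrt y$, and define $\omega>\sqrt y$ by $1+x=(1+\omega)(1+y/\omega)$. Then*
$$-\log\pi_\kappa(n,N,x)\sim nJ\Big(\frac{\kappa\omega N}{n^2}\Big).\tag{1.1}$$
*For the isotropic cross-polytope ($\kappa=2$) and the isotropic simplex ($\kappa=1$), the quantity $-\log\Pr(s_1(\Gamma)^2\ge(1+x)N)$ has the same asymptotics.*

The right-hand side of (1.1) is equivalent to
$$\sqrt{\kappa\omega N}\quad\text{if }N/n^2\to0,\qquad\qquad c_*\kappa xN/n\quad\text{if }N/n^2\to\infty .$$
For $x<y+2\sqrt y$ the probability tends to 1, by the Marchenko–Pastur law. We do not treat the critical value of $x$, or values depending on $n$.

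**Corollary 1.4.** *Fix $x,\gamma>0$. Let $N_0(n)$ be the least integer such that $\pi_\kappa(n,N,x)\le e^{-\gamma n}$ for all $N\ge N_0(n)$. Then, as $n\to\infty$,*
$$N_0(n)\sim\frac{J^{-1}(\gamma)}{\kappa x}\,n^2,$$
*and $J^{-1}(\gamma)=(1-e^{-\gamma})^2$ when $\gamma\le1$.*

The lower bound on $\pi_\kappa$ comes from placing a few rows near one vertex. Most of the work goes into showing that no other body offers a more likely event. When $N=O(n^2)$, a union bound over a net of the sphere is too expensive, and the usual concentration inequalities lose at least a constant factor in the exponent.

This difficulty is already present for a single row. Paouris (2006) and Guédon and Milman (2011) showed that $\Pr(\|X\|\ge t\sqrt n)\le Ce^{-c(t)\sqrt n}$ for $t>1$. Corollary 3.4 shows that for convex bodies the asymptotically best value of $c(t)$ is $\sqrt{\kappa(t^2-1)}$.

Our tool, Theorem 2.1, reduces sufficiently rare deviations of Lipschitz functions of a log-concave vector to translations. For independent entries with heavier than Gaussian tails, this mechanism is known from Bordenave and Caputo (2014) and Augeri (2016, 2020). Theorem 2.1 assumes no independence. It is related to the conjecture of Latała and Wojtaszczyk (2008) that concentration of log-concave measures is governed by the level sets of the Cramér transform, dilated by a constant. We allow an additive error and restrict the range of probabilities, but need no dilation.

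As for notation, $C,c,C_1,\dots$ are positive constants, not necessarily the same at each appearance. They are absolute in Sections 1 and 2, and in Section 3 they may depend on parameters that stay fixed as $n\to\infty$. We write $\|\cdot\|$ for Euclidean and operator norms. Lipschitz constants of functions of a matrix refer to the Hilbert–Schmidt norm $\|\cdot\|_{HS}$.

## 2. The translation inequality

Let $X$ be an isotropic log-concave vector in $\mathbb R^d$ with law $\mu$. Its Cramér transform and the corresponding level sets are
$$I(z)=\sup_\theta\big(\langle\theta,z\rangle-\log\mathbb Ee^{\langle\theta,X\rangle}\big),\qquad\mathcal B_p=\{z:I(z)\le p\}.$$
The variational formula for the relative entropy $H(\nu|\mu)$ gives
$$I\Big(\int x\,d\nu\Big)\le H(\nu|\mu),\qquad\nu(S)\le\frac{H(\nu|\mu)+\log2}{\log(1/\mu(S))}.\tag{2.1}$$
By Borell's lemma, $\mathbb Ee^{c|\langle X,e\rangle|}\le2$ for unit vectors $e$, so $I(z)\ge c\|z\|-1$. Since $I$ is convex and $I(0)=0$, for $p'\ge p\ge1$
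$$\text{every point of }\mathcal B_{p'}\text{ is within }C(p'-p)\text{ of }\mathcal B_p.\tag{2.2}$$

**Theorem 2.1.** *There are absolute constants $p_0$ and $C$ such that, if $p\ge p_0$, $d\le p^{2.1}$ and $f:\mathbb R^d\to\mathbb R$ is 1-Lipschitz, then*
$$\Pr\Big(f(X)>\sup_{z\in\mathcal B_p}\mathbb Ef(X+z)+Cp^{0.9}\Big)\le e^{-p}.$$

The exponents are not optimized. What matters is that the error is $o(p)$ and that $p$ may be somewhat smaller than $\sqrt d$.

We collect the published results on which the proof relies.

**Theorem 2.2.** *Put $L=C\log^2(2d)\ge2$, with $C$ large enough. Every isotropic log-concave vector $U$ in $\mathbb R^j$, $j\le d$, has the following properties.*

(i) *$\operatorname{var}f(U)\le L^2\,\mathbb E\|\nabla f(U)\|^2$ for locally Lipschitz $f$.*

(ii) *The density of $U$ is at most $L^j$.*

(iii) *$\mathbb E\|U\|_*\le L\,\mathbb E\|G\|_*$ for every seminorm $\|\cdot\|_*$, where $G$ is standard Gaussian.*

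(iv) *$(\mathbb E\|U\|^q)^{1/q}\le C(\sqrt j+q)$ for $q\ge1$.*

(v) *If $F$ is a 1-Lipschitz function of finitely many independent copies of $U$, and is $\beta$-Lipschitz in each copy, then $\operatorname{var}F\le L^2$ and, for $u>0$,*
$$\Pr(F\ge\mathbb EF+u)\le\exp\big(-c\min\{u^2/L^2,\ u/(\beta L)\}\big).$$

Parts (i) and (ii) are due to Klartag (2023), with $C\sqrt{\log(2d)}$ in place of $L$. Part (iii) is the theorem of Eldan and Lehec (2014) combined with Klartag's bound, and (iv) is due to Paouris (2006). Part (v) follows from (i) by tensorization and by Bobkov and Ledoux (1997).

The first lemma compares a tilt of $\mu$ with a translate of $\mu$. For earlier comparisons of the covariances of nearby log-concave measures, see Eldan and Klartag (2014).

**Lemma 2.3.** *Let $h(x)=\langle\theta,x\rangle-t\|x\|^2/2$, where $0\le t\le1$ and $e^h$ is $\mu$-integrable. Let $\nu$ be the probability measure proportional to $e^h\mu$, with mean $a$ and covariance $A$. Denote the eigenvalues of $A$ by $\alpha_1\ge\dots\ge\alpha_d$, and put $D=\int h\,d\nu-\int h\,d\mu$. Then $H(\nu|\mu)\le D$ and*
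$$\sum_j\log^2\alpha_j\le4L^2D,\qquad\sqrt{\alpha_j}\le CL(1+D/j).\tag{2.3}$$
*If $t>0$, then every 1-Lipschitz function $f$ satisfies*
$$\Big|\int f\,d\nu-\mathbb Ef(X+a)\Big|\le CL^2D^{1/2}t^{-1/4}.\tag{2.4}$$

**Proof.** The entropy bound is Jensen's inequality.

For $0\le s\le1$, let $\nu_s$ be the log-concave probability measure proportional to $e^{sh}\mu$, with mean $a_s$ and covariance $A_s$. Put $T_s=A_s^{1/2}$, $U_s(x)=T_s^{-1}(x-a_s)$ and $\sigma_s^2=\operatorname{var}_{\nu_s}h$. Then $U_s$ is isotropic under $\nu_s$, and $\int_0^1\sigma_s^2\,ds=D$. Differentiation in $s$, which is justified by $e^{sh}\le1+e^h$, gives
$$T_s^{-1}a_s'=\operatorname{cov}_{\nu_s}(U_s,h),\qquad M_s:=T_s^{-1}A_s'T_s^{-1}=\operatorname{cov}_{\nu_s}(U_s\otimes U_s,h).$$
Hence $\|T_s^{-1}a_s'\|\le\sigma_s$, and Theorem 2.2(i) for quadratic forms yields $\|M_s\|_{HS}\le2L\sigma_s$. The derivative of $\|\log A_s\|_{HS}^2$ is $2\operatorname{tr}(M_s\log A_s)$. Thus $\|\log A\|_{HS}\le2L\sqrt D$, which is the first part of (2.3).

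In a basis in which $T_s$ is diagonal with entries $\tau_i$, the identity $T_s'T_s+T_sT_s'=A_s'$ reads
$$(T_s^{-1}T_s')_{ij}=\frac{\tau_j}{\tau_i+\tau_j}(M_s)_{ij}.$$
As $U_s'=-T_s^{-1}T_s'U_s-T_s^{-1}a_s'$, it follows that $\int\|U_s'\|\,d\nu_s\le3L\sigma_s$. For smooth 1-Lipschitz $f$, therefore,
$$\Big|\frac d{ds}\int f(a+U_s)\,d\nu_s\Big|\le|\operatorname{cov}_{\nu_s}(f(a+U_s),h)|+3L\sigma_s\le4L\sigma_s.$$
Integrating in $s$ and using $x=a+A^{1/2}U_1(x)$, we obtain
$$\Big|\int f\,d\nu-\mathbb Ef(X+a)\Big|\le4L\sqrt D+\|A^{1/2}-Id\|_{HS}.\tag{2.5}$$
By approximation, this holds for every 1-Lipschitz $f$.

Next, let $g_0$ and $g_1$ be the densities of the marginals of $\mu$ and $\nu$ on the span of the first $j$ eigenvectors of $A$. Their relative entropy is at most $D$. If $x_0$ maximizes $g_0$ and $0<s<1$, log-concavity gives $g_0(x)^s\le g_0(x_0)^{s-1}g_0(x_0+s(x-x_0))$. With Jensen's inequality,
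$$e^{-sD}\le\int g_1^{1-s}g_0^s\le s^{-j}\Big(\frac{\|g_1\|_\infty}{\|g_0\|_\infty}\Big)^{1-s}.$$
The choice $s=(2+D/j)^{-1}$ gives $(\|g_0\|_\infty/\|g_1\|_\infty)^{1/j}\le e^2(2+D/j)$. Half the mass of $g_0$ lies in a ball of radius $\sqrt{2j}$, so $\|g_0\|_\infty^{1/j}\ge c$. By Theorem 2.2(ii), $\|g_1\|_\infty^{1/j}\le L/\sqrt{\alpha_j}$. This proves the second part of (2.3).

Finally, if $t>0$, the Brascamp–Lieb inequality gives $\alpha_1\le1/t$. By (2.3), $|\sqrt{\alpha_j}-1|$ is at most $CL|\log\alpha_j|$ for $j\ge D$, and at most $\min\{t^{-1/2},CLD/j\}$ for $j<D$. Summing the squares,
$$\|A^{1/2}-Id\|_{HS}^2\le CL^4D+CLDt^{-1/2},$$
and (2.4) follows from (2.5). □

The second lemma shows that $\mathcal B_q$ extends far in only a few directions. Its proof counts disjoint translates, as in Talagrand's proof of the dual Sudakov inequality. Mendelson *et al.* (2019) study extensions of that inequality to log-concave measures.

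**Lemma 2.4.** *If $q\ge r\ge2$ and $r^2\ge CL^4q\log(Lq)$, then $\mathcal B_q$ contains an $r$-net $\mathcal N$ with*
$$\log|\mathcal N|\le CL^6(q/r)^2\log^2(Lq).$$

**Proof.** Let $\Delta=L^3(q/r)\log(Lq)$ and $m=(C_2\Delta)^2$. It suffices to rule out the existence of $M=\lceil e^m\rceil$ points $z_i\in\mathcal B_q$ with mutual distances at least $r$. Suppose they exist, and put
$$s=C_1L\sqrt m\,\frac qr,\qquad w_i=\frac s{2q}z_i,\qquad\rho=\frac{C_1L\sqrt m}2.$$
We choose $C_1$ first, then $C_2$, and then the constant in the hypothesis, so that $1\le s\le q$. In particular, $I(2w_i)\le s$. The seminorm
$$\|x\|_*=\max_{i\ne j}\frac{|\langle x,w_i-w_j\rangle|}{\|w_i-w_j\|}$$
satisfies $\|x\|_*\le\|x\|$ and $\|w_i-w_j\|_*\ge\rho$. With $Q=\{x:\|x\|_*\le\rho/5\}$, the sets $w_i+2Q$ are thus disjoint. We bound their measures from below.

Fix $w=w_i$. It is an interior point of the support of $\mu$, and the Laplace transform of a log-concave density has an open domain. Hence $w$ is the mean of a probability measure $\nu$ proportional to $e^{\langle\theta,x\rangle}\mu$. In the notation of Lemma 2.3,
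$$D=\langle\theta,w\rangle\le\langle\theta,w\rangle+H(\nu|\mu)=\langle\theta,2w\rangle-\log\mathbb Ee^{\langle\theta,X\rangle}\le s.$$
Let $E$ be spanned by the eigenvectors of $A$ with eigenvalues above $e$. By (2.3), $\dim E\le4L^2s$ and $\alpha_1\le CL^2s^2$. Write a vector with law $\nu$ as $w+Y'+Y''$, where $Y'\in E$ and $Y''\in E^\perp$. Then
$$\mathbb E\|Y'\|^2\le CL^4s^3,\qquad\mathbb E\|Y''\|_*\le CL\sqrt m.$$
The second bound uses Theorem 2.2(iii) and the estimate for the maximum of at most $M^2$ Gaussian variables of bounded variance.

If $C_1$ is large, then with probability at least $0.9$ we have both $\|Y'\|\le CL^2s^{3/2}$ and $\|Y''\|_*\le\rho/5-1$. Taking a 1-net of this ball in $E$, we cover $\nu$-measure $0.9$ by $M_0$ translates of $Q$, where $\log M_0\le CL^2s\log(Lq)$.

Put $\delta=e^{-20s}/M_0$. Those translates in the cover whose $\mu$-measure is below $\delta$ have a union of $\nu$-measure at most $0.1$, by (2.1). Hence
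$$\nu(W+Q)\ge0.8,\qquad\text{where }W=\{v:\mu(v+Q)\ge\delta\}.$$
The set $W$ is convex because $\mu$ is log-concave. By Grünbaum's inequality (see Brazitikos *et al.* 2014), every half-space containing the mean of $\nu$ has $\nu$-measure at least $1/e$. So the convex set $W+Q$ contains $w$, and $\mu(w+2Q)\ge\delta$.

Disjointness now gives $M\delta\le1$. Thus $m\le CL^2s\log(Lq)=CC_1\sqrt m\,\Delta$, which is false if $C_2>CC_1$. □

To produce the tilts, we observe $X$ in Gaussian noise. This is the localization of Eldan (2013) at a fixed time, which Lee and Vempala (2024) used to prove concentration inequalities.

**Proof of Theorem 2.1.** Put $t=p^{-0.8}$, $r=p^{0.9}$ and $\theta=tX+\sqrt t\,G$, where $G$ is an independent standard Gaussian vector. The conditional law of $X$ given $\theta$ is the measure $\nu$ of Lemma 2.3, so $a$ and $D$ are now functions of $\theta$. We discard three events, each of probability at most $e^{-p}/3$.

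First, $\nu$ is a Gaussian measure of covariance $t^{-1}Id$ multiplied by a log-concave function. Therefore $\nu(f>\int f\,d\nu+u)\le e^{-tu^2/2}$ (see Ledoux 2001). Outside an event of probability $e^{-2p}$,
$$f(X)\le\int f\,d\nu+2r.$$

Second,
$$D=\frac{td}2+\mathbb E\Big(\frac t2\|X\|^2+\sqrt t\,\langle G,X\rangle\ \Big|\ \theta\Big).$$
By Jensen's inequality and Theorem 2.2(iv), $(\mathbb ED^p)^{1/p}\le C(td+tp^2+p)\le Cp^{1.3}$. By Markov's inequality we may assume that $D\le q:=C_3p^{1.3}$. Then $a\in\mathcal B_q$ by (2.1). Moreover, since $L\le C\log^2p$, (2.4) gives
$$\int f\,d\nu\le\int f(x+a)\,d\mu(x)+CL^2p^{0.85}\le\int f(x+a)\,d\mu(x)+r.$$

Third, by Lemma 2.4, $\mathcal B_q$ is covered by $M\le e^r$ balls of radius $r$. Discard the event that $a$ belongs to one of these balls $B$ for which $\Pr(a\in B)<e^{-p}/(3M)$. For each remaining ball, the point
$$\mathbb E(X\mid a\in B)=\mathbb E(a\mid a\in B)$$
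lies in $B$. The law of $X$ given $a\in B$ has density at most $3Me^p$ with respect to $\mu$, so by (2.1) this point also lies in $\mathcal B_{p+\log(3M)}$. By (2.2), $a$ is within $Cr$ of $\mathcal B_p$. As $z\mapsto\mathbb Ef(X+z)$ is 1-Lipschitz, the theorem follows. □

The dimension $nN$ of $\Gamma$ is too large for Theorem 2.1 to apply directly. Independence allows us to use it on a few rows at a time.

**Corollary 2.5.** *Let $X$ be isotropic and log-concave in $\mathbb R^n$, let $p\ge C$ and $n\le N\le p^{2.05}$. Let $\mathcal Z$ be the set of $N\times n$ matrices with at most $p^{0.05}$ non-zero rows $z_i$, satisfying $\sum_iI(z_i)\le p$. For every 1-Lipschitz $f$,*
$$\Pr\Big(f(\Gamma)>\sup_{Z\in\mathcal Z}\mathbb Ef(\Gamma+Z)+Cp^{0.98}\Big)\le2e^{-p}.$$

**Proof.** Denote the supremum by $m$, and put $k=\min\{N,\lfloor p^{0.05}\rfloor\}$ and $r=p^{0.9}$. The rows in a set $S$ of $k$ indices form an isotropic log-concave vector of dimension $d=kn\le p^{2.1}$, with Cramér transform $\sum_{i\in S}I(z_i)$. By Lemma 2.4, the matrices in $\mathcal Z$ supported on $S$ have an $r$-net $\mathcal N_S$ of cardinality at most $e^{\sqrt p}$.

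Let $f_{S,Z}(\Gamma)$ be the expectation of $f(\Gamma+Z)$ over the rows in $S$. For $Z\in\mathcal N_S$, this is a 1-Lipschitz function of the other rows, with mean at most $m$. Apply Theorem 2.1 conditionally on those rows, at level $p+k\log N$, and use (2.2). With probability at least $1-e^{-p}$,
$$f(\Gamma)\le\max_{Z\in\mathcal N_S}f_{S,Z}(\Gamma)+Cr\qquad\text{for every }S.\tag{2.6}$$

Let $\mathcal A$ be the set of matrices on which $f_{S,Z}\le m+r$ for all $S$ and all $Z\in\mathcal N_S$. By Theorem 2.2(v), $\Pr(\Gamma\notin\mathcal A)\le N^ke^{\sqrt p-cr/L}\le1/2$. The function
$$F(\Gamma)=\inf\Big\{\|V\|_{HS}+p^{-1/2}\sum_i\|W_i\|:\ \Gamma-V-W\in\mathcal A\Big\},$$
where $W_i$ are the rows of $W$, is 1-Lipschitz and is $p^{-1/2}$-Lipschitz in each row. It vanishes on $\mathcal A$, so Theorem 2.2(v) gives $\mathbb EF\le2L$, and then $F<CL\sqrt p$ with probability at least $1-e^{-p}$.

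On this event, choose corresponding $V,W$, and let $S$ index the $k$ longest rows of $W$. Outside $S$, the matrix $V+W$ has Hilbert–Schmidt norm at most $CLp^{0.975}$. Thus $f_{S,Z}(\Gamma)\le m+r+CLp^{0.975}$ for all $Z\in\mathcal N_S$, and (2.6) completes the proof. □

## 3. Applications to convex bodies

We need three more lemmas. They concern the function $J$, the cost of a translation, and its effect on $s_1$.

**Lemma 3.1.** *For $s>0$ and $0<\varepsilon\le1$,*
$$J(\varepsilon s)\le\sqrt\varepsilon\,J(s),\qquad J((1+\varepsilon)s)\le(1+\sqrt\varepsilon)J(s),\qquad c_*s\le J(s)\le c_*s+\varphi(u_*).$$
*In particular, $J$ is continuous and strictly increasing. The infimum defining $J(s)$ is attained with $k\le1+2s/u_*^2$, and with $k=1$ if $s\le u_*^2$.*

**Proof.** The first inequality follows from the convexity of $\varphi$, and the second from the first and the subadditivity of $J$. For the third, use $\varphi(u)\ge c_*u^2$, and test with $\lfloor s/u_*^2\rfloor$ copies of $u_*$ and one remainder.

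Since $\varphi(u)/u^2$ decreases on $(0,u_*]$, two terms with $u_i^2+u_j^2\le u_*^2$ can be merged without increasing the cost. After all such merges, at most one term has $u_i^2\le u_*^2/2$. Compactness gives the last assertion. □

From now on, $X$ is uniform in an isotropic convex body $K\subset\mathbb R^n$, which is symmetric if $\kappa=2$.

**Lemma 3.2.** *For $0<b<\sqrt\kappa$ there is $C_b$ such that, if $n\ge C_b$, then for every unit vector $e$ and every $z\in K$ we have $b\|z\|<n$ and*
$$\mathbb E\exp\big(n\varphi(b|\langle X,e\rangle|/n)\big)\le C_b,\qquad I(z)\ge n\varphi(b\|z\|/n)-\log C_b.$$

**Proof.** Put $\xi=\langle X,e\rangle$. Let $\eta=|\xi|$ if $\kappa=2$, and $\eta=\xi$ if $\kappa=1$. Let $T(t)=\Pr(\eta\ge t)$, considered only for $t\ge0$ if $\kappa=2$. By the Brunn–Minkowski inequality, $T^{1/n}$ is concave where it is positive. Hence $\Phi=-\log T$ is convex. Also, $\mathcal E=\Phi(\eta)$ is a standard exponential variable.

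Fix $b<b_1<b_2<\sqrt\kappa$. Suppose that $T(t_0)>0$ and that the right derivative $\Phi'(t_0)$ is at most $b_2$. Then $\min\{\mathcal E,\Phi(t_0)\}$ is a $b_2$-Lipschitz function of $\eta$, so its variance is at most $b_2^2$. If $\kappa=2$, this function vanishes at 0, so its second moment is also at most $b_2^2$. But $\operatorname{var}\mathcal E=1$, $\mathbb E\mathcal E^2=2$, and $\Phi(t_0)\ge2\log t_0$ by Chebyshev's inequality. This is a contradiction for a large $t_0$ depending only on $b_2$.

For this $t_0$, concavity gives $T(t)\le(1-b_2(t-t_0)/n)_+^n$ when $t\ge t_0$. Applying this to $\pm e$, we find $t_1=t_1(b_1,b_2)$ such that
$$\Pr(|\xi|\ge t)\le2(1-b_1t/n)_+^n\qquad(t\ge t_1).$$
For large $n$ it follows that $|\xi|\le n/b_1$ in every direction, and
$$\mathbb E(1-b|\xi|/n)^{-n}=1+b\int_0^{n/b_1}(1-bt/n)^{-n-1}\Pr(|\xi|\ge t)\,dt.$$
The integrand is bounded on $[0,t_1]$, and beyond $t_1$ it is at most $2(1-b/b_1)^{-1}e^{-(b_1-b)t}$. This proves the first inequality. For the second, take $e=z/\|z\|$ in the first, and bound the convex function $t\mapsto n\varphi(b|t|/n)$ from below by its tangent at $\|z\|$. □

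Let $n\to\infty$ and $n/N\to y\in[0,1]$, with $K$ depending on $n$. The empirical spectral distribution of $\Sigma_N$ converges in probability to the Marchenko–Pastur law (Pajor and Pastur 2009). The Stieltjes transform $g$ of this law, normalized by $g(\zeta)\sim1/\zeta$ at infinity, satisfies
$$\zeta=\frac1g+\frac1{1-yg}.\tag{3.1}$$
Moreover, by Chafaï and Tikhomirov (2018), in probability
$$s_1(\Gamma)/\sqrt N\to1+\sqrt y,\qquad\text{and if }y<1,\quad s_n(\Gamma)/\sqrt N\to1-\sqrt y.\tag{3.2}$$
These results hold for all isotropic log-concave rows. For $y=0$ they follow from Theorem 1.2, the limit law being the point mass at 1.

The function $\lambda(\omega)=(1+\omega)(1+y/\omega)$ increases from $(1+\sqrt y)^2$ to infinity on $(\sqrt y,\infty)$, and (3.1) gives $g(\lambda(\omega))=1/(\omega+y)$. The next lemma is the usual formula for an outlier (see Benaych-Georges and Nadakuditi 2012). We verify it for our rows by a resolvent computation like that of Bai *et al.* (2007).

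**Lemma 3.3.** *Let $Z$ be deterministic, with a bounded number of non-zero rows, and suppose that $\|Z\|^2/N\to v$. For $\omega>\sqrt y$, the probability that $s_1(\Gamma+Z)^2<\lambda(\omega)N$ tends to 1 if $v<\omega$, and to 0 if $v>\omega$.*

**Proof.** Assume that only the rows $z_1,\dots,z_m$ can be non-zero. Put $S=N^{-1}\sum_{i>m}X_i\otimes X_i$ and $R=(\zeta-S)^{-1}$, first for $\operatorname{Im}\zeta>0$. Let $R_i$ be the same resolvent with $X_i$ omitted, and let $\beta_i=(1-N^{-1}X_i^TR_iX_i)^{-1}$. Then
$$R=R_i+N^{-1}\beta_iR_iX_iX_i^TR_i,\qquad|\beta_i|\le|\zeta|/\operatorname{Im}\zeta.$$
By Theorem 2.2(i) and the Marchenko–Pastur law, $\beta_i\to(1-yg)^{-1}$ in $L_2$.

Let $u$ be a deterministic unit vector. Marginals have bounded fourth moments, so $\mathbb E|u^T(R-R_i)u|^2=O(N^{-2})$. The Efron–Stein inequality then gives $\operatorname{var}(u^TRu)\to0$. Taking expectations in
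$$\zeta\,u^TRu=1+N^{-1}\sum_{i>m}\beta_i(u^TX_i)(X_i^TR_iu)$$
and using (3.1), we conclude that $u^TRu\to g(\zeta)$ in probability. Thus the spectral measure of $S$ at $u$ converges to the Marchenko–Pastur law. By (3.2), the limit of $u^TRu$ remains valid at $\zeta=\lambda(\omega)$, where $R$ is positive and bounded with probability tending to 1.

On that event, $s_1(\Gamma+Z)^2<\lambda(\omega)N$ holds exactly when the $m\times m$ matrix with entries $N^{-1}\langle X_i+z_i,R(X_j+z_j)\rangle$ has norm less than 1. Given $S$, these entries have variances tending to 0, by isotropy and Theorem 2.2(i). By polarization, they equal
$$\frac{y\delta_{ij}+\langle z_i,z_j\rangle/N}{\omega+y}+o(1)$$
in probability. The norm therefore tends to $(v+y)/(\omega+y)$. □

**Proof of Theorem 1.3.** Note that $1+x=\lambda(\omega)$, and that the right-hand side of (1.1) tends to infinity.

*The examples.* A vertex $v$ of the isotropic cross-polytope has $\|v\|^2=(n+1)(n+2)/2$. A vertex of the isotropic simplex has $\|v\|^2=n(n+2)$. In either case $\|v\|^2\ge n^2/\kappa$.

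Fix $\omega'>\omega$, put $s=\omega'N/\|v\|^2$, and let $u_1,\dots,u_k$ be a minimizer for $J(s)$ as in Lemma 3.1. Then $k=o(N)$. Since $u_iv+(1-u_i)K\subset K$, the event
$$X_i\in u_iv+(1-u_i)K\quad\text{for all }i\le k$$
has probability
$$\prod_{i\le k}(1-u_i)^n=e^{-nJ(s)}\ge\exp\big(-nJ(\kappa\omega'N/n^2)\big).$$
Conditionally on it, $\Gamma$ has the law of the matrix $\widetilde\Gamma$ obtained by replacing $X_i$ with $u_iv+(1-u_i)X_i$ for $i\le k$. We claim that $s_1(\widetilde\Gamma)^2\ge(1+x)N$ with probability tending to 1.

If $y>0$, then for large $n$ we have $k=1$ and $u_1=O(n^{-1/2})$. Up to an error bounded in probability, $\widetilde\Gamma=\Gamma+Z$, where $Z$ has one non-zero row and $\|Z\|^2=\omega'N$. The claim follows from Lemma 3.3, applied at a point between $\omega$ and $\omega'$.

If $y=0$, put $\xi_i=\langle X_i,v\rangle/\|v\|$. Then
$$s_1(\widetilde\Gamma)^2\ge\omega'N+2\|v\|\sum_{i\le k}u_i(1-u_i)\xi_i+\sum_{i>k}\xi_i^2.$$
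The right-hand side has mean $(1+\omega')N-k$ and variance $O(N)$. As $\omega'>\omega=x$, the claim follows again.

Letting $\omega'\downarrow\omega$ and using Lemma 3.1, we obtain
$$\Pr\big(s_1(\Gamma)^2\ge(1+x)N\big)\ge\exp\big(-(1+o(1))\,nJ(\kappa\omega N/n^2)\big).$$
It remains to prove the matching upper bound on $\Pr(\|\Sigma_N-Id\|\ge x)$ for an arbitrary sequence of bodies. By passing to subsequences, it suffices to treat two cases.

*The case $N=O(n^2)$.* Fix $\sqrt y<\omega'<\omega''<\omega$, $0<b<\sqrt\kappa$ and $0<\varepsilon<1$, and put
$$p=(1-\varepsilon)\,nJ(b^2\omega'N/n^2).$$
By Lemma 3.1, $p$ is of order $\sqrt N$. So Corollary 2.5 applies, with an error $o(\sqrt N)$.

The rows of any $Z\in\mathcal Z$ lie in $K$, because $I=\infty$ outside $K$. For large $n$, Lemma 3.2 gives
$$\sum_in\varphi(b\|z_i\|/n)\le p+p^{0.05}\log C_b\le nJ(b^2\omega'N/n^2).$$
The left-hand side is at least $nJ(b^2\|Z\|_{HS}^2/n^2)$, and also at least $b\sum_i\|z_i\|$. Hence
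$$\|Z\|_{HS}^2\le\omega'N,\qquad\sum_i\|z_i\|\le C\sqrt N.$$

Keeping only the $m$ longest rows changes $Z$ by at most $C\sqrt{N/m}$. For fixed $m$, apply Lemma 3.3 at $\omega''$ to any sequence of such truncated matrices, passing to a subsequence along which their normalized norms converge. Since $\operatorname{var}s_1(\Gamma+Z)=o(N)$ by Theorem 2.2(v), the resulting bound also holds in expectation. Letting $m\to\infty$,
$$\limsup_{n\to\infty}\ \sup_{Z\in\mathcal Z}\frac{\mathbb Es_1(\Gamma+Z)}{\sqrt N}\le\sqrt{\lambda(\omega'')}<\sqrt{1+x}.$$
Corollary 2.5 now gives $\Pr(s_1(\Gamma)^2\ge(1+x)N)\le2e^{-p}$ for large $n$.

The smallest singular value matters only if $x\le1$, in which case $y<1$. Deleting the $o(N)$ rows on which $Z$ is supported and using (3.2), we have $\mathbb Es_n(\Gamma+Z)\ge(1-\sqrt y-o(1))\sqrt N$, uniformly on $\mathcal Z$. As $1-x<(1-\sqrt y)^2$, Corollary 2.5 for $f=-s_n$ gives $\Pr(s_n(\Gamma)^2\le(1-x)N)\le2e^{-p}$.

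To conclude this case, let $\varepsilon\to0$, $b\to\sqrt\kappa$ and $\omega'\to\omega$, and use Lemma 3.1.

*The case $N/n^2\to\infty$.* Here $\omega=x$. Fix $0<b<b'<\sqrt\kappa$, and put $\tau=c_*b^2/n$. For a marginal $\xi=\langle X,e\rangle$ with $\|e\|=1$, the inequalities $\varphi(u)\ge c_*u^2$ and $\varphi'\ge1$ give
$$\tau\xi^2+(b'-b)|\xi|\le n\varphi(b'|\xi|/n).$$
By Lemma 3.2, $\mathbb E\xi^4e^{\tau\xi^2}\le C$, and so $\mathbb Ee^{\pm\tau(\xi^2-1)}\le e^{C\tau^2}$. Chernoff's bound on an $\varepsilon$-net of the sphere yields
$$\Pr(\|\Sigma_N-Id\|\ge x)\le2(3/\varepsilon)^n\exp\big(-(1-2\varepsilon)\tau xN+C\tau^2N\big).$$
Both $n$ and $\tau^2N$ are $o(\tau N)$. Letting $\varepsilon\to0$ and $b\to\sqrt\kappa$, we obtain the exponent $c_*\kappa xN/n$, which is equivalent to $nJ(\kappa xN/n^2)$ by Lemma 3.1. □

**Proof of Corollary 1.4.** Put $N_*=J^{-1}(\gamma)n^2/(\kappa x)$ and fix $0<\varepsilon<1$. Apply Theorem 1.3 with $y=0$, recalling that $J$ is strictly increasing. Along every sequence with $N\ge(1+\varepsilon)N_*$, eventually $\pi_\kappa\le e^{-\gamma n}$. For $N=\lfloor(1-\varepsilon)N_*\rfloor$, this eventually fails. Finally, $J(s)=\varphi(\sqrt s)$ for $s\le u_*^2$, and $1-e^{-1}<u_*$. □

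The last application concerns the length of a single row.

**Corollary 3.4.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $\varepsilon\sqrt n\le r\le(1-\varepsilon)n/\sqrt\kappa$. With the supremum taken over the same bodies as in $\pi_\kappa$,*
$$\log\sup_K\Pr(\|X\|^2\ge n+r^2)\sim n\log\Big(1-\frac{\sqrt\kappa\,r}n\Big).$$

**Proof.** Fix a small $\delta>0$ and $0<b<\sqrt\kappa$. Put $r'=(1-\delta)r$ and $p=(1-\delta)n\varphi(br'/n)$, which is of order $r$. For large $n$, Lemma 3.2 shows that every $z\in\mathcal B_p$ has $\|z\|\le r'$. Hence
$$\mathbb E\|X+z\|\le\sqrt{n+r'^2}\le\sqrt{n+r^2}-cr,$$
and Theorem 2.1 bounds the probability by $e^{-p}$.

Conversely, take the cross-polytope or the simplex, a vertex $v$, and $u=(1+\delta)r/\|v\|$. The set $uv+(1-u)K$ has relative volume $(1-u)^n$. A uniform point in it has squared norm $n+(1+\delta)^2r^2+o(r^2)$ in probability, because $un=O(r)$ and $\|X\|^2/n\to1$ by Theorem 2.2(i). It remains to let $\delta\to0$ and $b\to\sqrt\kappa$. □

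## References

Adamczak, R., Litvak, A.E., Pajor, A. and Tomczak-Jaegermann, N. (2010) Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, **23**, 535–561.

Adamczak, R., Litvak, A.E., Pajor, A. and Tomczak-Jaegermann, N. (2011) Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math. Acad. Sci. Paris*, **349**, 195–200.

Augeri, F. (2016) Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails. *Electron. J. Probab.*, **21**, paper 32.

Augeri, F. (2020) On heavy-tail phenomena in some large-deviations problems. *Comm. Pure Appl. Math.*, **73**, 1599–1659.

Bai, Z.D., Miao, B.Q. and Pan, G.M. (2007) On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*, **35**, 1532–1572.

Benaych-Georges, F. and Nadakuditi, R.R. (2012) The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, **111**, 120–135.

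Bobkov, S. and Ledoux, M. (1997) Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, **107**, 383–400.

Bordenave, C. and Caputo, P. (2014) A large deviation principle for Wigner matrices without Gaussian tails. *Ann. Probab.*, **42**, 2454–2496.

Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014) *Geometry of Isotropic Convex Bodies*. Providence, RI: American Mathematical Society.

Chafaï, D. and Tikhomirov, K. (2018) On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, **170**, 847–889.

Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, **23**, 532–569.

Eldan, R. and Klartag, B. (2014) Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5), **13**, 975–1007.

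Eldan, R. and Lehec, J. (2014) Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, pp. 107–122. Cham: Springer.

Guédon, O. and Milman, E. (2011) Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.*, **21**, 1043–1068.

Klartag, B. (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, paper 4.

Latała, R. and Wojtaszczyk, J.O. (2008) On the infimum convolution inequality. *Studia Math.*, **189**, 147–187.

Ledoux, M. (2001) *The Concentration of Measure Phenomenon*. Providence, RI: American Mathematical Society.

Lee, Y.T. and Vempala, S.S. (2024) Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.*, **199**, 1043–1092.

Mendelson, S., Milman, E. and Paouris, G. (2019) Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Math.*, **244**, 159–202.

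Mendelson, S. and Pajor, A. (2006) On singular values of matrices with independent rows. *Bernoulli*, **12**, 761–773.

Pajor, A. and Pastur, L. (2009) On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.*, **195**, 11–29.

Paouris, G. (2006) Concentration of mass on convex bodies. *Geom. Funct. Anal.*, **16**, 1021–1049.
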